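# An Elementary Proof of the Sample Complexity Bounds for Recurrent Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent perceptron is a linear classifier whose weights obey a linear recurrence. Dasgupta and Sontag gave nearly matching upper and lower bounds on the VC dimension of these classifiers. This paper proves both bounds, in slightly sharper form, using only linear algebra and the vanishing of the gradient at an interior maximum.

## 1 Introduction

A *perceptron* with weight vector $c\in\mathbb R^N$ labels an input $x\in\mathbb R^N$ by the sign of the inner product $c\cdot x$. The weights are fitted to labeled examples, and one wants to know how many examples make the fitted classifier reliable on new data. For fixed accuracy and confidence, this number is proportional to the Vapnik–Chervonenkis (VC) dimension of the class of available classifiers [4]. With unrestricted weights, that dimension is $N$.

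### Recurrent Perceptrons

When $x$ is a long signal, it is natural to let $c$ be the impulse response of a linear filter of small order $n$, as in [2]. The weights then satisfy a recurrence of order $n$. Dasgupta and Sontag [5] showed that, for fixed $n$, the VC dimension grows only logarithmically with $N$. Koiran and Sontag [8] went on to treat networks with nonlinear activations.

The lower bound in [5] comes from a theorem on dual VC dimension and "axis-shattering," developed there for the purpose. The upper bound is quoted from Goldberg and Jerrum [6], whose estimate rests on Warren's theorem on sign patterns of polynomials [12]. Most of the difficulty lies in that theorem. Its usual proofs, and those of its substitutes, put the polynomials in general position, count connected components of real algebraic sets, and apply Bézout's theorem; see for instance [1, Chapters 7 and 8].

### The Present Proof and Earlier Work

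The proof given here needs none of these tools. A shattered set has at most $N$ elements, and once this is taken into account, a count of sign patterns much cruder than Warren's suffices. The crude count has a short direct proof: we attach to each pattern a critical point of one explicit polynomial, and bound the number of these points by counting monomials. There is no appeal to Bézout's theorem, Sard's theorem, general position, or connected components. For the lower bound we write down a shattered set directly.

The individual devices have precedents. Counting regions by critical points is classical; see Milnor [10], or the appendix of Solymosi and Tao [11] for a short version with constants depending on the dimension. Adding high even powers, so that the critical equations become rules for reducing monomials, is the method of Hanzon and Jibetean [7] in polynomial optimization. Similar deformations occur in [3, Chapter 12]. In the lower bound, sums of geometric sequences and interpolation come from [5], and our shattered set is essentially the one obtained there. We present it as Littlestone's block construction for disjunctions of few variables [9], written in a Vandermonde basis. The contribution of this paper is to combine these devices into a short and complete proof.

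## 2 Definitions and Statement of the Main Result

Fix integers $n\ge1$ and $q\ge0$, and put $N=n+q$. Call $c\in\mathbb R^N$ *$n$-recursive* if, for some real $r_1,\dots,r_n$,

$$c_j=r_1c_{j-1}+\dots+r_nc_{j-n}\qquad(n<j\le N).\tag{1}$$

Let $\operatorname{sign}(z)$ be $1$ for $z>0$ and $-1$ for $z\le0$. The class under study is

$$\mathcal F_{n,q}=\{\,x\mapsto\operatorname{sign}(c\cdot x)\;:\;c\in\mathbb R^N\text{ is $n$-recursive}\,\}.$$

Inputs $x_1,\dots,x_m\in\mathbb R^N$ are *shattered* if members of this class label them in all $2^m$ ways. The supremum of such $m$ is $\mathrm{VC}(\mathcal F_{n,q})$. Logarithms are to base 2, and the degree of a polynomial is its total degree.

**Theorem 1** *For all $n\ge1$ and $q\ge0$,*

$$\boxed{\;\max\Big\{n,\;n\Big\lfloor\log\Big(1+\frac qn\Big)\Big\rfloor\Big\}\;\le\;\mathrm{VC}(\mathcal F_{n,q})\;\le\;\min\{\,n+q,\;4n+4n\log(q+1)\,\}\;}$$

This contains Theorem 1 of [5], which has $\lfloor1+(q-1)/n\rfloor$ in place of $1+q/n$ on the left, and $5.35n$ in place of the summand $4n$ on the right.

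The constant $5.35$ needs a comment. With the parameters used in the report [5], the Goldberg–Jerrum estimate evaluates to

$$4n\log(8e(q+1))\approx17.77n+4n\log(q+1).$$

So that citation does not by itself give the stated constant. Theorem 1 shows that the stated bound is nevertheless true.

Section 3 establishes the count of sign patterns, and Section 4 proves the two halves of Theorem 1.

## 3 An Abstract Result on Sign Patterns

A *sign pattern* of real polynomials $P_1,\dots,P_m$ in the variables $t=(t_1,\dots,t_k)$ is a vector

$$(\operatorname{sign}P_1(t),\dots,\operatorname{sign}P_m(t))\in\{-1,1\}^m,\qquad t\in\mathbb R^k.$$

**Theorem 2** *Any $m$ real polynomials of degree at most $d$ in $k$ variables have at most $(2md+1)^k$ sign patterns.*

The counting is done by the following standard observation.

**Lemma 3.1** Let $Z\subset\mathbb R^k$ be finite, and let $D$ be a positive integer. If each of $t_1^D,\dots,t_k^D$ agrees on $Z$ with a polynomial of degree less than $D$, then $|Z|\le D^k$.

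*Proof.* Every real function on $Z$ is the restriction of a polynomial, since for each $z\in Z$ the polynomial $\prod_{y\in Z\setminus\{z\}}\|t-y\|^2$ vanishes at exactly the other points of $Z$. By hypothesis, a monomial divisible by some $t_j^D$ agrees on $Z$ with a polynomial of smaller degree. By induction on the degree, the $D^k$ monomials with all exponents less than $D$ therefore span the space of real functions on $Z$. That space has dimension $|Z|$. ∎

*Proof of Theorem 2.* For each sign pattern $\sigma$, choose a point $w_\sigma$ where it occurs. Take $\eta>0$ smaller than every positive number among the finitely many values $P_i(w_\sigma)$, and put $Q_i=P_i-\eta$. Then $\sigma_iQ_i(w_\sigma)>0$ for all $i$ and $\sigma$. Let $D=2md+1$, and define

$$G=(Q_1\cdots Q_m)^2-\varepsilon\,(t_1^{D+1}+\dots+t_k^{D+1}),$$

with $\varepsilon>0$ so small that $G(w_\sigma)>0$ for every $\sigma$.

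The exponent $D+1$ is even and exceeds the degree of the first term, so $G(t)\to-\infty$ as $\|t\|\to\infty$. Hence $G$ attains a maximum on the closed set

$$C_\sigma=\{t:\sigma_iQ_i(t)\ge0\text{ for all }i\},$$

say at $z_\sigma$. Since $G(z_\sigma)\ge G(w_\sigma)>0$, no $Q_i$ vanishes at $z_\sigma$, and so $\sigma_iQ_i(z_\sigma)>0$ for all $i$. Thus the points $z_\sigma$ are distinct. Also, $z_\sigma$ is interior to $C_\sigma$, so $\nabla G(z_\sigma)=0$.

On the set $Z$ of all the points $z_\sigma$ we therefore have

$$t_j^D=\frac1{\varepsilon(D+1)}\,\frac{\partial}{\partial t_j}(Q_1\cdots Q_m)^2,\qquad j=1,\dots,k.$$

The right sides have degree less than $D$. By Lemma 3.1, the number of patterns is $|Z|\le D^k$. ∎

## 4 Proof of Main Result

**Lemma 4.1** $\mathrm{VC}(\mathcal F_{n,q})\le\min\{n+q,\;4n+4n\log(q+1)\}$.

*Proof.* Let $x_1,\dots,x_m$ be shattered. These vectors are linearly independent. Otherwise $\sum a_ix_i=0$ with some $a_i>0$, and choosing $c$ so that $c\cdot x_i>0$ exactly when $a_i>0$ gives the contradiction $0=\sum a_i(c\cdot x_i)>0$. Hence $m\le n+q$.

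If $q<n$, then $m<2n$ and the second bound holds too. So assume $q\ge n$, which gives $m\le2q$. By (1) and induction, $c_{n+j}$ is a polynomial of degree at most $j+1$ in the $2n$ variables $c_1,\dots,c_n,r_1,\dots,r_n$. The inner products $c\cdot x_1,\dots,c\cdot x_m$ are therefore polynomials of degree at most $q+1$ in these variables, and they have all $2^m$ sign patterns. By Theorem 2,

$$2^m\le\big(2m(q+1)+1\big)^{2n}\le\big(4q(q+1)+1\big)^{2n}=(2q+1)^{4n}.$$

Thus $m\le4n\log(2q+1)<4n+4n\log(q+1)$. ∎

**Lemma 4.2** $\mathrm{VC}(\mathcal F_{n,q})\ge\max\{n,\;n\lfloor\log(1+q/n)\rfloor\}$.

*Proof.* The first $n$ unit vectors are shattered, because $c_1,\dots,c_n$ may be chosen freely.

For the second bound, consider the $N$ geometric sequences

$$(1,\lambda,\dots,\lambda^{N-1}),\qquad\lambda=1,\dots,N.$$

They are linearly independent, being the rows of a Vandermonde matrix. The sum of any $n$ of them is $n$-recursive: if their ratios are $\lambda_1,\dots,\lambda_n$, each satisfies (1) with the coefficients defined by

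$$z^n-r_1z^{n-1}-\dots-r_n=(z-\lambda_1)\cdots(z-\lambda_n).$$

Let $b=\lfloor\log(1+q/n)\rfloor$, so that $n2^b\le N$. Take $n2^b$ of these sequences and name them $v_{i,S}$, where $1\le i\le n$ and $S\subseteq\{1,\dots,b\}$. By linear independence, their inner products with an input can be prescribed arbitrarily. For $1\le i\le n$ and $1\le j\le b$, choose $x_{i,j}\in\mathbb R^N$ with

$$v_{i',S}\cdot x_{i,j}=\begin{cases}1&\text{if }i'=i\text{ and }j\in S,\\0&\text{otherwise.}\end{cases}$$

For any $S_1,\dots,S_n\subseteq\{1,\dots,b\}$, the vector $c=v_{1,S_1}+\dots+v_{n,S_n}$ is $n$-recursive, and $c\cdot x_{i,j}>0$ exactly when $j\in S_i$. So the $nb$ inputs $x_{i,j}$ are distinct and shattered. ∎

Lemmas 4.1 and 4.2 together prove Theorem 1.
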